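\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\rt}{\top}
\newcommand{\tA}{\widetilde A}
\newcommand{\tD}{\widetilde\Delta}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfs}{\mathsf s}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{\bf Adjacent Minors and the Structured Conditioning of Tikhonov
Regularization for All Regularization Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} For a real matrix depending on parameters, let $2\chi$ be the
largest relative condition number of a ratio of two adjacent minors. We show
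that $\chi$ is exactly the best constant in a componentwise perturbation bound
for the Tikhonov solution that holds for all regularization parameters and
right-hand sides. The reason is an equivalence: such ratios change little if and
only if the perturbation is a small multiplicative one under every diagonal
scaling. It holds for infinitesimal and finite perturbations and loses no
dimension factor. In standard form, the regularized inverse therefore has
relative condition number at most $2\sqrt2\,\chi$, however ill-conditioned the
matrix is. For real Cauchy matrices with distinct nodes and Vandermonde matrices
with distinct positive nodes, we determine $\chi$ from the relative gaps of the
nodes, up to absolute constants. For the Hilbert matrix, taken as a Cauchy
matrix, $\chi$ has order $n\log n$. A coupling of determinantal measures gives a
normwise upper bound for Vandermonde matrices with arbitrary distinct nodes.
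\end{quote}

{\small {\bf Keywords:} Tikhonov regularization, structured condition number,
multiplicative perturbation, minors, Cauchy matrix, Vandermonde matrix.

{\bf AMS Subject Classification:} 15A12, 15A15, 65F22, 65F35.}

\section{Introduction}

Consider the Tikhonov problem
\begin{equation}\label{tik}
\min_x\left\{\|Ax-b\|^2+\lambda^2\|Lx\|^2\right\},\qquad
A\in\R^{m\times n},\quad m\ge n,\quad \lambda>0,
\end{equation}
where $A$ and $L$ have no common nonzero null vector. Its solution and residual
are given by
\[
x=A^\#b,\qquad r=b-Ax,\qquad A^\#=PA^\rt,\qquad
P=(A^\rt A+\lambda^2L^\rt L)^{-1}.
\]
We call $A^\#$ the \emph{regularized inverse}. The matrix is \emph{structured} if
$A=g(a)$ for a differentiable map $g$, and only the parameter vector $a$ and the
right-hand side $b$ are perturbed.

Unstructured condition numbers for \eqref{tik} were studied by Malyshev
\cite{Mal} and by Chu et al.\ \cite{CLTW}. Diao, Wei and Qiao \cite{DWQ} obtained
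formulas and estimators for the structured ones; see also Meng and Zheng
\cite{MZ}, and Cucker and Diao \cite{CD} for least squares. The Vandermonde and
Cauchy experiments in \cite[Tables 6 and 7]{DWQ} show something that these
formulas do not explain. While $\lambda$ ranges over ten orders of magnitude and
the unstructured mixed condition number reaches $2.9\cdot10^7$, the structured
one stays between $7$ and $23$. This suggests a question. \emph{Which property of
a structure keeps the effect of perturbing $a$ comparable to that of perturbing
$b$, for all $\lambda$ at once, and what is the best constant?}

The closest earlier work belongs to the theory of high relative accuracy.
Quantities given by product formulas, such as the entries of the inverse of a
square Cauchy matrix, have condition numbers bounded by sums of reciprocal
relative gaps; see \cite{DDHK}, and \cite{GK,Hig} for Vandermonde systems.
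Singular values are insensitive to multiplicative perturbations \cite{EI}. For
acyclic matrices, relative perturbations of the entries are of this kind, with
diagonal multipliers \cite{DG}. For general matrices, Demmel et al.\
\cite{DGESVD} pass from accurate minors to multiplicative perturbations through a
rank-revealing decomposition $A=XDY$. Demmel \cite{Dem} applied this to Cauchy
and Vandermonde matrices, and Castro-Gonz\'alez et al.\ \cite{CCDM,CDM} developed
the corresponding theory for unregularized least squares. Bounds obtained through
$XDY$ are normwise and contain the condition numbers of $X$ and $Y$. These are
usually moderate, but the general guarantee for complete pivoting is exponential
in $n$, and stronger pivoting leaves a polynomial factor.

In this paper we remove those factors from the perturbation theory, find the
exact constant, and prove the converse (Theorems \ref{th:main} and
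\ref{th:finite}). The constant $\chi$ is defined by ratios of adjacent minors. It
is the best constant in a componentwise bound for \eqref{tik}
(Theorem \ref{th:comp}). For $L=I_n$ it bounds the condition number of $A^\#$
for every $\lambda$, up to the factor $2\sqrt2$ (Theorem \ref{th:norm}). We
determine $\chi$ within a factor $5$ for Vandermonde matrices with distinct
positive nodes, and within a factor $48$ for real Cauchy matrices with distinct
nodes (Theorems \ref{th:vdm} and \ref{th:cauchy}). For Vandermonde matrices with
arbitrary distinct nodes we prove a normwise upper bound
(Theorem \ref{th:allnodes}).

Four known tools are used. They are Rockafellar's conformal decomposition
\cite{Roc}, which also underlies the theory of circuit imbalances \cite{ENV}; a
splitting of bilinear forms from operator space theory \cite{PS,HM,ElM}; the
monotonicity of ratios of Schur polynomials, due to Khare and Tao \cite{KT}; and
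Lyons' domination theorem for determinantal measures \cite{Lyo}.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and
$\|\cdot\|_*$ are the Frobenius and nuclear norms. Absolute values, inequalities
and quotients of arrays are taken entrywise. We write $[X;Y]$ for $X$ stacked on
$Y$, and $X_S$ for the rows of $X$ indexed by $S$. \emph{Weights} are positive
diagonal matrices.

Section \ref{sec:pre} contains the definitions and two lemmas. General structures
are treated in Section \ref{sec:gen}, and Vandermonde and Cauchy matrices in
Sections \ref{sec:non} and \ref{sec:arb}. Section \ref{sec:ex} returns to the
examples of \cite{DWQ}, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Structured condition numbers and adjacent minors}

A matrix $G={\bf D}g(a)\dot a$ with $|\dot a|\le|a|$ is called an
\emph{admissible direction}. A dot denotes the derivative along $A+\varepsilon G$
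at $\varepsilon=0$, with $b$, $L$ and $\lambda$ fixed. Differentiating the normal
equations $A^\rt r=\lambda^2L^\rt Lx$ gives
\begin{equation}\label{xdot}
\dot x=P(G^\rt r-A^\rt Gx).
\end{equation}
For a matrix $M$ with $n$ columns, let $\sfd$ be the vector whose $i$-th entry is
the maximum of $|(M\dot x)_i|$ over admissible $G$. The structured mixed and
componentwise condition numbers of $Mx$ in \cite{DWQ} are
\[
m^\reg=\frac{\big\|\sfd+|MA^\#||b|\big\|_\infty}{\|Mx\|_\infty},\qquad
c^\reg=\left\|\frac{\sfd+|MA^\#||b|}{Mx}\right\|_\infty .
\]
Denominators are assumed nonzero whenever a condition number is mentioned.

The next definitions apply to real or complex $m\times n$ matrices of any shape.
Put $B=[A;I_n]$, and $\Delta_S=\det B_S$ for $|S|=n$. Up to sign, the $\Delta_S$
are the minors of $A$ of all orders, including the empty minor $1$. We call $S$
and $T$ \emph{adjacent} if $|S\cap T|=n-1$. The corresponding submatrices of $A$
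then differ by exchanging a row, by exchanging a column, or by adding or deleting
one row and one column. Let $\chi(A,G)$ be the least $K\ge0$ such that
\begin{equation}\label{chi}
|\dot\Delta_S\Delta_T-\Delta_S\dot\Delta_T|\le2K|\Delta_S\Delta_T|
\quad\text{for all adjacent }S,T,
\end{equation}
and let
\[
\mu(A,G)=\min\{\max(\|E\|,\|F\|):\ G=EA+AF\}.
\]
Either quantity is $\infty$ if its condition cannot be met. Plain $\chi$ and
$\mu$ denote the suprema over admissible $G$. Thus, if no minor vanishes, $2\chi$
is the largest relative condition number of a ratio of adjacent minors.

The quantity $\chi(A,G)$ is unchanged when both matrices are transposed, or are
multiplied by the same nonsingular diagonal matrices. The quantity $\mu(A,G)$ is
unitarily invariant and subadditive in $G$.

For $|Z|=n-1$ define the vector $\eta^Z$ by $\eta^Z_p=\det[B_Z;B_{\{p\}}]$. It
lies in $\range(B)$ and vanishes on $Z$. For $p\notin Z$ we have
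$\eta_p^Z=\pm\Delta_{Z\cup\{p\}}$, with a sign independent of $A$. If no minor
vanishes, then $\eta^Z$ spans the vectors of $\range(B)$ that vanish on $Z$, and
\begin{equation}\label{ell}
\chi(A,G)=\frac12\max_Z\max_{p,q\notin Z}|\ell_p^Z-\ell_q^Z|
\le\max_Z\max_{p\notin Z}|\ell^Z_p|,\qquad \ell_p^Z=\dot\eta^Z_p/\eta^Z_p .
\end{equation}
Here each $\eta^Z$ may be multiplied by any nonzero differentiable scalar
function, since that does not affect the differences.

\subsection{Two decomposition lemmas}

\begin{lemma}[\cite{Roc}]\label{le:conf}
If $A$ is real, every $\eta\in\range(B)$ can be written as
$\eta=\sum_jc_j\eta^{Z_j}$ with $|\eta|=\sum_j|c_j\eta^{Z_j}|$.
\end{lemma}

Rockafellar's theorem states that a vector in a real subspace is a sum, without
cancellation, of vectors of minimal support in that subspace. The rows of $B$ on
which such a vector vanishes have rank $n-1$, so it is a multiple of some
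$\eta^Z$.

The second lemma is also known; see \cite{HM,ElM}. We include a proof, following
the idea of \cite[Proposition 1.7]{PS}, because we need it over both fields.

\begin{lemma}\label{le:split}
Let $A,\tA,G$ be real or complex matrices of the same size, and let $K\ge0$. Then
$G=EA+\tA F$ for some $E,F$ over the same field with $\|E\|,\|F\|\le K$ if and
only if
\[
|y^*Gz|\le K\big(\|y\|\|Az\|+\|\tA^*y\|\|z\|\big)\quad\text{for all }y,z.
\]
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, the matrices $EA+\tA F$ with
$\|E\|,\|F\|\le K$ form a compact convex set with support function
$X\mapsto K(\|XA^*\|_*+\|\tA^*X\|_*)$. We must show that this function bounds
$|\operatorname{tr}X^*G|$.

For $\delta>0$ put $R_1=(A^*A+\delta I_n)^{1/2}$ and
$R_2=(\tA\tA^*+\delta I_m)^{1/2}$. The singular value decompositions of $XR_1$
and $R_2X$ give full-rank factorizations $X=Y_1Z_1^*=Y_2Z_2^*$ with
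\[
\|Y_1\|_F\|R_1Z_1\|_F=\|XR_1\|_*,\qquad \|R_2Y_2\|_F\|Z_2\|_F=\|R_2X\|_* .
\]
We have $Y_2=Y_1T$ and $Z_2=Z_1T^{-*}$ for an invertible $T$. Each pair
$(Y_i,Z_i)$ may be multiplied on the right by a unitary matrix, so we may assume
that $T$ is positive diagonal. Let $y_i,z_i$ be the columns of $Y_1,Z_1$. Applying
the Cauchy--Schwarz inequality to each factorization gives
\[
\sum_i\|y_i\|\|R_1z_i\|\le\|XR_1\|_*,\qquad
\sum_i\|R_2y_i\|\|z_i\|\le\|R_2X\|_* .
\]
Hence $|\operatorname{tr}X^*G|\le\sum_i|y_i^*Gz_i|\le
K(\|XR_1\|_*+\|R_2X\|_*)$. Now let $\delta\to0$.
\end{proof}

\section{General Structures}\label{sec:gen}

In this section all matrices are real. We first characterize $\chi(A,G)$, then
bound the condition numbers, and finally treat finite perturbations.

\subsection{Multiplicative perturbations}

\begin{theorem}\label{th:main}
For $A,G\in\R^{m\times n}$ and $0\le K<\infty$, the following are equivalent.
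\begin{description}
\item[(i)] $\chi(A,G)\le K$.
\item[(ii)] For every $z$ there are $e,f$ with $Gz=e-Af$, $|e|\le K|Az|$ and
$|f|\le K|z|$.
\item[(iii)] $|y^\rt Gz|\le K\big(|y|^\rt|Az|+|A^\rt y|^\rt|z|\big)$ for all $y,z$.
\item[(iv)] $\mu(W_1AW_2,W_1GW_2)\le K$ for all weights $W_1,W_2$.
\end{description}
In particular, $\mu\le\chi$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). First suppose that $Bz=\eta=\eta^Z\ne0$. By \eqref{chi},
\[
|\dot\eta_p\eta_q-\eta_p\dot\eta_q|\le2K|\eta_p\eta_q|\quad\text{for all }p,q.
\]
Thus $\dot\eta$ vanishes off the support of $\eta$. On the support, the numbers
$\dot\eta_p/\eta_p$ lie in an interval $[c-K,c+K]$. The vector
$[e;f]=\dot\eta-c\eta$ therefore satisfies $|[e;f]|\le K|Bz|$. Since
$\dot\eta=[Gz;0]+B\dot z$ and $[I_m,-A]B=0$, we get $e-Af=Gz$. For general $z$,
decompose $Bz$ by Lemma \ref{le:conf} and take the same linear combination of the
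vectors $[e;f]$. The bound persists because the decomposition has no
cancellation.

(ii)$\Rightarrow$(iii). Multiply by $y^\rt$.

(iii)$\Rightarrow$(i). Let $S=Z\cup\{p\}$ and $T=Z\cup\{q\}$ be adjacent, and let
$\eta=\eta^Z=Bz$. The cofactors of the $n+1$ rows indexed by $S\cup T$ give a
vector $\xi$, supported on $S\cup T$, with
\begin{equation}\label{cramer}
\xi^\rt B=0,\qquad \xi_p=\eta_q,\qquad \xi_q=-\eta_p .
\end{equation}
It has the form $\xi=[y;-A^\rt y]$. Both $\eta$ and $\dot\eta$ vanish on $Z$, so
\[
y^\rt Gz=\xi^\rt\dot\eta=\dot\eta_p\eta_q-\eta_p\dot\eta_q,\qquad
|y|^\rt|Az|+|A^\rt y|^\rt|z|=|\xi|^\rt|\eta|=2|\eta_p\eta_q| .
\]
This gives \eqref{chi}.

(iii)$\Leftrightarrow$(iv). By Lemma \ref{le:split}, (iv) says that
\[
|y^\rt Gz|\le K\big(\|W_1^{-1}y\|\|W_1Az\|+\|W_2A^\rt y\|\|W_2^{-1}z\|\big)
\]
for all $y,z,W_1,W_2$. This is (iii), because the infimum of
$\|W^{-1}u\|\|Wv\|$ over weights $W$ equals $|u|^\rt|v|$.
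\end{proof}

\subsection{Condition numbers}

Without structure, \eqref{xdot} yields
$\sfd\le|MA^\#||A||x|+|MP||A^\rt||r|$. This ignores the cancellation in the
products $Ax$, $A^\#A$ and $A^\rt r$, which can be severe when $A$ is
ill-conditioned. The next theorem shows that $\chi$ is the exact price of moving
the absolute values outside these products.

\begin{theorem}\label{th:comp}
Let $A=g(a)$, and put
\[
\sfs=|MA^\#|\big(|r|+|Ax|\big)+|MA^\#A||x|+|MP||A^\rt r| .
\]
If $\chi<\infty$, then for all $\lambda$, $L$, $b$ and $M$,
\[
\sfd\le\chi\,\sfs,\qquad
m^\reg\le(\chi+1)\frac{\|\sfs\|_\infty}{\|Mx\|_\infty},\qquad
c^\reg\le(\chi+1)\left\|\frac{\sfs}{Mx}\right\|_\infty .
\]
Conversely, if $\sfd\le K\sfs$ for $L=I_n$ and all $\lambda$, $b$ and row vectors
$M$, then $K\ge\chi$.
\end{theorem}

\begin{proof}
Let $h^\rt$ be a row of $M$, and put $z=Ph$. By \eqref{xdot},
\begin{equation}\label{hx}
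h^\rt\dot x=r^\rt Gz-(Az)^\rt Gx .
\end{equation}
Applying Theorem \ref{th:main}(iii) to both terms gives
\[
|h^\rt\dot x|\le\chi\big(|r|^\rt|Az|+|A^\rt r|^\rt|z|+|Az|^\rt|Ax|
+|A^\rt Az|^\rt|x|\big).
\]
The bracket is the corresponding entry of $\sfs$, so $\sfd\le\chi\sfs$. The other
two bounds follow from $|b|\le|r|+|Ax|$.

For the converse, fix $y$, $z$ and an admissible $G$. Take
$b=y+\lambda^{-2}AA^\rt y$ and $M=z^\rt P^{-1}$. Then $x=\lambda^{-2}A^\rt y$ and
$r=y$. As $\lambda\to\infty$, the right side of \eqref{hx} tends to $y^\rt Gz$,
and $\sfs$ tends to $|y|^\rt|Az|+|A^\rt y|^\rt|z|$. Hence
Theorem \ref{th:main}(iii) holds with the constant $K$.
\end{proof}

For normwise bounds we use
\[
\kappa_\lambda(b)=\|A^\#\|\|b\|/\|x\|\ge1,
\]
the relative normwise condition number of $x$ when $b$ alone is perturbed.

\begin{theorem}\label{th:norm}
Let $L=I_n$ and $\mu<\infty$. For every $\lambda>0$, every $b$ and every
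admissible direction,
\begin{equation}\label{normb}
\|\dot x\|\le\sqrt2\,\mu\big(\|A^\#\|\|b\|+\|x\|\big),\qquad
\|\dot A^\#\|\le2\sqrt2\,\mu\|A^\#\| .
\end{equation}
For $M=I_n$ we have $m^\reg\le\sqrt n\,(1+2\sqrt2\,\mu)\kappa_\lambda(b)$. These
bounds remain true with $\chi$ in place of $\mu$.
\end{theorem}

\begin{proof}
Write $G=EA+AF$ with $\|E\|,\|F\|\le\mu$, and put $R=A^\#A$. For any $L$,
\eqref{xdot} becomes
\begin{equation}\label{xEF}
\dot x=A^\#(E^\rt r-EAx)+\lambda^2PF^\rt L^\rt Lx-RFx .
\end{equation}
Since $r^\rt Ax=\lambda^2\|Lx\|^2\ge0$, we have $\|r\|+\|Ax\|\le\sqrt2\|b\|$. For
$L=I_n$ the last two terms of \eqref{xEF} equal $[I_n-R,\,R][F^\rt x;-Fx]$. The
matrix $R$ is then symmetric with eigenvalues in $[0,1]$, so
$\|[I_n-R,\,R]\|\le1$. This proves the first inequality, and maximizing over
$\|b\|=1$ proves the second. For $m^\reg$, add the contribution of perturbing
$b$, which is at most $\|A^\#\|\|b\|$, and use $\|x\|\le\sqrt n\|x\|_\infty$.
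\end{proof}

When weights are allowed, the bound on $A^\#$ is sharp up to its absolute
constant.

\begin{proposition}\label{pr:weights}
Suppose that no minor of $A=g(a)$ vanishes. Fix $\lambda>0$ and $L=I_n$. Let
$\kappa^*$ be the supremum of $\|\dot X\|/\|X\|$, where $X=(W_1AW_2)^\#$, over all
weights and admissible directions. Then $\chi\le\kappa^*\le2\sqrt2\,\chi$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{normb} and the scaling invariance of $\chi$.

For the lower bound, let $A_0$ be a square submatrix of $A$. We take three limits
in $\|\dot X\|\le\kappa^*\|X\|$. Sending the weights outside $A_0$ to zero gives
this inequality for $X=(D_1A_0D_2)^\#$, with arbitrary weights $D_1,D_2$.
Multiplying $D_1$ by a large scalar amounts to letting $\lambda\to0$, which gives
it for $X=D_2^{-1}A_0^{-1}D_1^{-1}$. Sending all but one diagonal entry of each
$D_i$ to infinity gives $|\dot\alpha|\le\kappa^*|\alpha|$ for each entry $\alpha$
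of $A_0^{-1}$. By Cramer's rule, every ratio of adjacent minors is, up to sign,
such an entry, its reciprocal, or a quotient of two such entries. Hence
$2\chi\le2\kappa^*$.
\end{proof}

\begin{remark}
Let $A,L\ne0$ and $\lambda\le\|A\|/\|L\|$, and let $1/\beta$ be the smallest
singular value of $[A/\|A\|;L/\|L\|]$. Then $\lambda^2\|P\|\|L\|^2\le\beta^2$.
Since $R=I_n-\lambda^2PL^\rt L$, formula \eqref{xEF} gives
\[
\|\dot x\|\le\mu\big(\sqrt2\|A^\#\|\|b\|+(1+2\beta^2)\|x\|\big).
\]
So on this range of $\lambda$ the constants are uniform for general $L$ as well.
\end{remark}

\begin{remark}
The factor $\kappa_\lambda(b)$ can be large, and no structure in $A$ can reduce
the sensitivity to $b$. As in the unregularized case \cite{CCDM}, it is moderate
for most $b$. Let $L=I_n$, and let $u_1,\dots,u_n$ be the leading left singular
vectors of $A\ne0$. Then $\|x\|\ge\|A^\#\|\min_i|u_i^\rt b|$ for every $\lambda$.
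If $b$ is uniform on the unit sphere, then
$\operatorname{Prob}(|u_i^\rt b|<\delta)\le\delta\sqrt m$, and so
\[
\operatorname{Prob}\Big(\sup_{\lambda>0}\kappa_\lambda(b)>t\Big)\le n\sqrt m/t .
\]
\end{remark}

\subsection{Finite perturbations}

A tilde marks quantities formed from a second matrix $\tA$. No path joining $A$
to $\tA$ is assumed.

\begin{theorem}\label{th:finite}
For $A,\tA\in\R^{m\times n}$ and $0\le\tau<1$, the following are equivalent.
\begin{description}
\item[(i)] $|\tD_S\Delta_T-\Delta_S\tD_T|\le
\tau\big(|\tD_S\Delta_T|+|\Delta_S\tD_T|\big)$ for all adjacent $S,T$.
\item[(ii)] For all weights $W_1,W_2$ there are $E,F$ with $\|E\|,\|F\|\le\tau$ and
\[
W_1\tA W_2=(I_m+E)\,W_1AW_2\,(I_n-F)^{-1}.
\]
\end{description}
If they hold, then for all singular values $\sigma_i$, and for $L=I_n$ and all
$\lambda>0$,
\begin{equation}\label{fin}
\frac{1-\tau}{1+\tau}\,\sigma_i\le\widetilde\sigma_i\le
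\frac{1+\tau}{1-\tau}\,\sigma_i,\qquad
\|\tA^\#-A^\#\|\le\sqrt2\,\tau\big(\|A^\#\|+\|\tA^\#\|\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $G=\tA-A$. Without weights, the identity in (ii) reads $G=EA+\tA F$. As in
Theorem \ref{th:main}, Lemma \ref{le:split} shows that (ii) is equivalent to
$|y^\rt Gz|\le\tau(|y|^\rt|Az|+|\tA^\rt y|^\rt|z|)$ for all $y,z$. With
$\eta=Bz$ and $\xi=[y;-\tA^\rt y]$, this says
\begin{equation}\label{orth}
|\xi^\rt\eta|\le\tau|\xi|^\rt|\eta|\quad\text{whenever }\eta\in\range(B)
\text{ and }\xi^\rt\widetilde B=0 .
\end{equation}
Taking $\eta=\eta^Z$, and the vector $\xi$ of \eqref{cramer} formed from
$\widetilde B$, gives (i).

Conversely, assume (i). As $\tau<1$, the two products in (i) have the same sign
or are both zero. By the basis exchange property, every $S$ with $\Delta_S\ne0$
is joined to the identity block of $B$ by a chain of adjacent sets with nonzero
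minors. At the identity block $\Delta=\tD=1$. Hence $\tD_S/\Delta_S>0$ whenever
$\Delta_S\ne0$.

It follows from (i) that a nonzero $\eta^Z$ has the same support as
$\widetilde\eta^Z$. On that support the ratios $t_p=\widetilde\eta_p^Z/\eta_p^Z$
are positive and satisfy $|t_p-t_q|\le\tau(t_p+t_q)$. With
$c=(\max t_p+\min t_p)/2$ we obtain
$|c^{-1}\widetilde\eta^Z-\eta^Z|\le\tau|\eta^Z|$. By Lemma \ref{le:conf}, every
$\eta\in\range(B)$ thus has a partner $\eta'\in\range(\widetilde B)$ with
$|\eta'-\eta|\le\tau|\eta|$. Since $\xi^\rt\eta'=0$, this proves \eqref{orth}.

The singular value bounds are immediate from (ii). For the last inequality put
$H=AA^\#$ and $\widetilde R=\tA^\#\tA$. From $A^\rt(I_m-H)=\lambda^2A^\#$ we get
\[
\tA^\#-A^\#=\widetilde PG^\rt(I_m-H)-\tA^\#GA^\# .
\]
Condition (i) is symmetric in $A$ and $\tA$. So, besides $G=EA+\tA F$, we have
$G=E_1\tA+AF_1$ with $\|E_1\|,\|F_1\|\le\tau$. Using the latter in the first term
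and the former in the second gives
\[
\tA^\#-A^\#=\tA^\#\big(E_1^\rt(I_m-H)-EH\big)
+\big((I_n-\widetilde R)F_1^\rt-\widetilde RF\big)A^\# .
\]
Both brackets have norm at most $\sqrt2\,\tau$, because $H$ and $\widetilde R$
are symmetric with eigenvalues in $[0,1]$.
\end{proof}

\section{Nonlinear Structures}\label{sec:non}

The definition of $\chi$ involves exponentially many minors. For the two
nonlinear structures of \cite{DWQ} we now reduce it to a sum over the nodes. From
here on $m\ge n\ge2$.

\subsection{Vandermonde matrices}

Let $V=(a_j^i)$, where $0\le i\le m-1$ and $1\le j\le n$, have distinct nodes
$a_j$. Put
\[
\gamma_{jl}=\frac{2\min(|a_j|,|a_l|)}{|a_j-a_l|},\qquad
\Gamma_V=\max_l\sum_{j\ne l}\gamma_{jl}.
\]
In every admissible direction,
\begin{equation}\label{gap}
|\dot a_l-\dot a_j|/|a_l-a_j|\le1+\gamma_{jl}.
\end{equation}

For an increasing $k$-tuple $I$ of nonnegative integers, let
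$D_I(t_1,\dots,t_k)=\det(t_j^i)_{i\in I,\,j\le k}$, and let
$s_I=D_I/D_{(0,\dots,k-1)}$ be the Schur polynomial. It is positive at positive
arguments.

\begin{lemma}[{\cite[Proposition 8.1]{KT}}]\label{le:KT}
If $I\ge I'$ entrywise, then $s_I/s_{I'}$ is nondecreasing in each variable on
$(0,\infty)^k$.
\end{lemma}

\begin{theorem}\label{th:vdm}
For a Vandermonde matrix with distinct positive nodes,
\[
\max\{m-1,\ \Gamma_V/4\}\le\chi\le m-1+\Gamma_V .
\]
\end{theorem}

\begin{proof}
No minor vanishes, and we apply \eqref{ell} to $V^\rt$. A vector in the range of
$[V^\rt;I_m]$ lists the values at the nodes, and then the coefficients, of a
polynomial $\varphi$ of degree less than $m$. A set $Z$ prescribes $k$ zeros
$a_J=(a_j)_{j\in J}$ and leaves $k+1$ exponents $I=(i_0<\dots<i_k)$ free. Let
$I^{(\nu)}$ be $I$ without $i_\nu$. The monic polynomial belonging to $Z$ is
\[
\varphi(t)=\sum_{\nu=0}^k(-1)^{k-\nu}
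\frac{s_{I^{(\nu)}}(a_J)}{s_{I^{(k)}}(a_J)}\,t^{i_\nu}
=\psi(a_J,t)\prod_{j\in J}(t-a_j),\qquad
\psi(a_J,t)=\frac{s_I(a_J,t)}{s_{I^{(k)}}(a_J)} .
\]

Suppose that a positive function $f$ of the nodes is homogeneous of degree $d$
and nondecreasing in each variable. Euler's identity then gives
$|\dot f|\le\sum_ja_j\partial_jf=d\,f$. Since $I^{(\nu)}\ge I^{(k)}$,
Lemma \ref{le:KT} shows that the logarithmic derivative of the coefficient of
$t^{i_\nu}$ has modulus at most $i_k-i_\nu\le m-1$.

For the values we use the branching rule \cite[Section I.5]{Mac}. It writes
$s_I(a_J,t)$ as a sum of terms $s_{I'}(a_J)t^{e}$ with $e\ge0$, one for each
$I'=(i'_0,\dots,i'_{k-1})$ satisfying $i_\nu\le i'_\nu<i_{\nu+1}$. Every such
$I'$ dominates $I^{(k)}$, so $\psi$ is nondecreasing in all its variables. Its
degree is $i_k-k$. By \eqref{gap}, the logarithmic derivative of $\varphi(a_l)$
for $l\notin J$ has modulus at most
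\[
i_k-k+\sum_{j\in J}(1+\gamma_{jl})\le m-1+\Gamma_V .
\]
This proves the upper bound.

Taking $\varphi=t^{m-1}$, $\dot a_1=a_1$ and $\dot a_2=-a_2$ gives $\chi\ge m-1$.
Next take $\varphi=\prod_{j\ne l}(t-a_j)$, keep $a_l$ fixed, and compare
$\varphi(a_l)$ with the leading coefficient. Suitable signs $\dot a_j=\pm a_j$
give $2\chi\ge\sum_{j\ne l}a_j/|a_l-a_j|\ge\frac12\sum_{j\ne l}\gamma_{jl}$.
\end{proof}

\subsection{Cauchy matrices}

Let $C=(1/(u_i-v_j))$, where the $m+n$ entries of the parameter vector $w=[u;v]$
are distinct. Put
\[
\rho_{pq}=\frac{|w_p|+|w_q|}{|w_p-w_q|},\qquad
\Gamma_C=\max_p\ \max_{|T|=2n-1,\ p\notin T}\ \sum_{q\in T}\rho_{pq}.
\]

\begin{lemma}\label{le:cauchy}
For distinct real or complex nodes, no minor of $C$ vanishes, and $\eta^Z$ is
proportional to the vector with entries
\begin{equation}\label{etaC}
\eta_p=\prod_{q\in Z}(w_p-w_q)\Big/\prod_{q>m,\ q\ne p}(w_p-w_q).
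\end{equation}
\end{lemma}

\begin{proof}
The identity $\sum_jz_j/(t-v_j)=\varphi(t)/\prod_j(t-v_j)$ identifies vectors $z$
with polynomials $\varphi$ of degree less than $n$. The entries of $[Cz;z]$ are
the values of this rational function at the $u_i$ and its residues at the $v_j$.
So entry $p$ equals $\varphi(w_p)/\prod_{q>m,\,q\ne p}(w_p-w_q)$. A nonzero
$\varphi$ cannot vanish at $n$ nodes, which gives the first claim. The choice
$\varphi(t)=\prod_{q\in Z}(t-w_q)$ gives the second.
\end{proof}

\begin{theorem}\label{th:cauchy}
For a real Cauchy matrix with distinct nodes,
\[
\Gamma_C/48\le\chi\le\Gamma_C .
\]
If $|\widetilde w-w|\le\varepsilon|w|$ and $\theta=1-\varepsilon\Gamma_C>0$, then
the two Cauchy matrices satisfy Theorem \ref{th:finite}(i), and hence
\eqref{fin}, with $\tau=(1-\theta^2)/(1+\theta^2)\le\varepsilon\Gamma_C/\theta$.
\end{theorem}

\begin{proof}
Let $p\notin Z$. After cancellation, \eqref{etaC} is a product of at most $2n-1$
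factors $(w_p-w_q)^{\pm1}$ with distinct $q$. Thus $|\ell_p^Z|\le\Gamma_C$, and
\eqref{ell} gives $\chi\le\Gamma_C$. The finite perturbation multiplies $\eta_p$
by $\prod_q(1+\delta_q)^{\pm1}$, where $\sum_q|\delta_q|\le\varepsilon\Gamma_C$.
This factor lies in $[\theta,1/\theta]$, which proves the last assertion.

For the lower bound, fix $p$ and let $w_{p'}$ be a node farthest from $w_p$. Take
a set $T$ of $2n-2$ indices other than $p,p'$, and split it into sets $Z,Z'$ of
size $n-1$. Dividing the ratio $\eta_p/\eta_{p'}$ for $Z$ by the same ratio for
$Z'$ gives
\[
\prod_{q\in Z}\frac{w_p-w_q}{w_{p'}-w_q}\ \prod_{q\in Z'}\frac{w_{p'}-w_q}{w_p-w_q}.
\]
Its logarithmic derivative has modulus at most $4\chi$. Move only the nodes in
$T$, with suitable signs $\dot w_q=\pm w_q$. Since
$|w_q-w_{p'}|\le2|w_p-w_{p'}|$, we obtain
\[
4\chi\ge\sum_{q\in T}\frac{|w_q||w_p-w_{p'}|}{|w_q-w_p||w_q-w_{p'}|}
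\ge\frac12\sum_{q\in T}\frac{|w_q|}{|w_q-w_p|}.
\]
If $w_p$ has the least modulus among the nodes, each term of the last sum is at
least $1/2$. Hence $n-1\le8\chi$. For arbitrary $p$, the inequality
$\rho_{pq}\le1+2|w_q|/|w_q-w_p|$ now yields
\[
\sum_{q\in T}\rho_{pq}\le2n-2+16\chi\le32\chi .
\]

By averaging, the sum over any $2n-1$ indices other than $p,p'$ is at most
$\frac{2n-1}{2n-2}\,32\chi\le48\chi$. It remains to treat sets containing $p'$.
Choose $q$ so that $\pm1/(w_p-w_q)$ is an entry of $C$. This entry is adjacent to
the empty minor, so $1\le\rho_{pq}\le2\chi$. Therefore
$\rho_{pp'}\le1+2|w_p|/|w_p-w_{p'}|\le3\rho_{pq}\le6\chi$, and the sum over such
a set is at most $38\chi$.
\end{proof}

\section{Vandermonde Matrices with Arbitrary Nodes}\label{sec:arb}

For nodes of both signs $\chi$ may be infinite. With nodes $1$ and $-1$, for
instance, the minor on the exponents $0$ and $2$ vanishes but its gradient does
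not. Theorem \ref{th:norm}, however, needs only $\mu$, which is unitarily
invariant. As in \cite{Dem}, a discrete Fourier transform turns $V$ into a scaled
Cauchy matrix. That matrix is complex, so we need a substitute for
Lemma \ref{le:conf}.

If a complex matrix $Q$ has $k$ orthonormal columns, then
$\pi_Q(S)=|\det Q_S|^2$ is a probability measure on sets of size $k$.

\begin{lemma}[\cite{Lyo}; {\cite[Theorem 2.7]{Lyo2}}]\label{le:lyons}
If $Q_0,Q$ have orthonormal columns and $\range(Q_0)\subseteq\range(Q)$, then
there are random sets $S_0\subseteq S$ with laws $\pi_{Q_0}$ and $\pi_Q$.
\end{lemma}

Lyons states this as stochastic domination. The coupling form is equivalent by
Strassen's theorem.

\begin{proposition}\label{pr:complex}
If $A,G$ are complex and no minor of $A$ vanishes, then $\mu(A,G)\le2\chi(A,G)$.
\end{proposition}

\begin{proof}
Fix $y,z\ne0$ and $t>0$. Let $\eta$ and $\xi$ be the orthogonal unit vectors
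obtained by dividing $[Az;tz]$ and $[y;-A^*y/t]$ by their norms $c_1$ and $c_2$.
Choose an invertible $T$ such that $Q=[A;tI_n]T=[Q_0,\eta]$ has orthonormal
columns. The last column of $T$ is $z/c_1$. Put
\[
\dot Q=[G;0]T,\qquad p_S=\det Q_S,\qquad q_S=\det[Q_0,\xi]_S,\qquad
f(S)=\dot\Delta_S/\Delta_S .
\]
Then $\dot p_S=f(S)p_S$. By the Cauchy--Binet formula,
\[
\sum_S\bar q_S\det(Q+\varepsilon\dot Q)_S
=\det\big([Q_0,\xi]^*(Q+\varepsilon\dot Q)\big).
\]
At $\varepsilon=0$ the matrix on the right is $\Diag(1,\dots,1,0)$.
Differentiating there gives
\begin{equation}\label{CB}
\sum_Sf(S)p_S\bar q_S=\frac{y^*Gz}{c_1c_2}.
\end{equation}

For $\zeta\in\{\pm1,\pm\mathrm i\}$, the matrix $[Q_0,(\eta+\zeta\xi)/\sqrt2]$ has
orthonormal columns, and its measure is $|p_S+\zeta q_S|^2/2$. Write
${\bf E}_\zeta$ for the expectation under this measure. By polarization, the left
side of \eqref{CB} equals
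\[
\tfrac12({\bf E}_1f-{\bf E}_{-1}f)
+\tfrac{\mathrm i}2({\bf E}_{\mathrm i}f-{\bf E}_{-\mathrm i}f).
\]
By Lemma \ref{le:lyons}, all four measures can be sampled by first drawing a
common set $S_0$ from $\pi_{Q_0}$ and then adding one index. The resulting sets
are pairwise equal or adjacent. So each difference of expectations has modulus at
most $2\chi(A,G)$, and $|y^*Gz|\le2\chi(A,G)c_1c_2$. Finally,
\[
\inf_{t>0}c_1c_2
=\inf_{t>0}\sqrt{(\|Az\|^2+t^2\|z\|^2)(\|y\|^2+t^{-2}\|A^*y\|^2)}
=\|y\|\|Az\|+\|A^*y\|\|z\|,
\]
and Lemma \ref{le:split} completes the proof.
\end{proof}

\begin{theorem}\label{th:allnodes}
For a Vandermonde matrix with distinct real or complex nodes,
\[
\mu\le4\Gamma_V+m(14+8\ln n).
\]
\end{theorem}

\begin{proof}
We work over $\mathbb C$; for real data, take the real parts of $E$ and $F$ at
the end. Choose $\zeta$ with $|\zeta|=1$ and $a_j^m\ne\pm\zeta$ for all $j$. Split
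$\dot a$ into two parts according to whether
$\operatorname{Re}(a_j^m\bar\zeta)\le0$. Call $a_j$ \emph{moving} if
$\dot a_j\ne0$. By subadditivity, and since $\zeta$ can be replaced by $-\zeta$,
it suffices to prove half the stated bound when every moving node satisfies
$\operatorname{Re}(a_j^m\bar\zeta)\le0$.

Let $\omega_1,\dots,\omega_m$ be the $m$-th roots of $\zeta$. The matrix
$U=m^{-1/2}(\omega_k^{-i-1})_{k,i}$ is unitary, and summing a geometric series
gives
\[
UV=CD,\qquad C=\Big(\frac1{\omega_k-a_j}\Big),\qquad
D=m^{-1/2}\Diag(1-a_j^m\bar\zeta).
\]
Moving nodes satisfy $|1-a_j^m\bar\zeta|\ge|a_j|^m$, so $\|D^{-1}\dot D\|\le m$.
Apply Proposition \ref{pr:complex} to the pair $(CD,\dot CD)$. Together with
scaling invariance and \eqref{ell}, it gives
\begin{equation}\label{muV}
\mu(V,\dot V)\le2\chi(C,\dot C)+m\le2\max|\ell_p^Z|+m,
\end{equation}
where $\ell_p^Z$ is computed from \eqref{etaC} with $w=[\omega;a]$ and
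$\dot\omega=0$.

Let $a_j$ be moving. The principal arguments of the numbers $\omega_k/a_j$ are
spaced $2\pi/m$ apart and have modulus at least $\pi/(2m)$. Hence the $\nu$-th
smallest modulus $\vartheta$ is at least $\nu\pi/(2m)$. The corresponding root
satisfies
\begin{equation}\label{dist}
|a_j-\omega_k|\ge|a_j|\sin\min(\vartheta,\pi/2)\ge|a_j|\vartheta/\pi
\ge|a_j|\nu/(2m).
\end{equation}

Suppose that $w_p=a_l$. The product \eqref{etaC} involves at most $n-1$ roots,
and they contribute to $\ell_p^Z$ only if $a_l$ is moving. By \eqref{gap} and
\eqref{dist},
\[
|\ell_p^Z|\le n-1+\Gamma_V+2m(1+\ln n).
\]

Suppose that $w_p=\omega_k$. Then $|\ell_p^Z|\le\sum|a_j|/|a_j-\omega_k|$, the sum
being over the moving nodes. Let $a_l$ be the one nearest to $\omega_k$. Its term
is at most $2m$ by \eqref{dist}. For the others,
$|a_j-a_l|\le2|a_j-\omega_k|$, so the term of $a_j$ is at most
$2|a_j|/|a_j-a_l|\le2+\gamma_{jl}$. Hence $|\ell_p^Z|\le4m+\Gamma_V$.

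In both cases $|\ell_p^Z|\le\Gamma_V+m(3+2\ln n)$. Now \eqref{muV} gives
$\mu(V,\dot V)\le2\Gamma_V+m(7+4\ln n)$, as required.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the constants above for $L=I_n$, writing $H_k=1+1/2+\dots+1/k$. The
mixed condition numbers quoted for comparison are those reported in \cite{DWQ},
each for one right-hand side and four parameter choice rules.

\begin{example}[{\cite[Example 3]{DWQ}}]
Let $V$ be the $25\times10$ Vandermonde matrix with $a_j=j/10$. The maximum
defining $\Gamma_V$ is attained at $l=8$, and $\Gamma_V=2(8H_7-7+8H_2)<51.5$.
Thus $24\le\chi\le75.5$, and $\|\dot A^\#\|\le214\|A^\#\|$ for every $\lambda$.
The reported structured mixed condition numbers lie between $14$ and $21$, while
the unstructured ones reach $5.6\cdot10^4$.
\end{example}

\begin{example}[{\cite[Example 4]{DWQ}}]
For the $10\times8$ Hilbert matrix with $u_i=i$ and $v_j=1-j$, we find
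$\Gamma_C=15+2(8H_7-7+8H_2)<66.5$. Hence $\|\dot A^\#\|\le189\|A^\#\|$ for every
$\lambda$. The reported structured mixed condition numbers lie between $7$ and
$23$, while the unstructured ones reach $2.9\cdot10^7$.
\end{example}

\begin{example}
For the $n\times n$ Hilbert matrix $\mathcal H_n$, with the same choice of nodes,
\[
\Gamma_C=2n-1+2\max_{1\le l\le n}\big(lH_{l-1}-l+1+lH_{n-l}\big)
=(4+o(1))\,n\ln n .
\]
So $\chi$ has exact order $n\log n$. All singular values and all regularized
inverses of $W_1\mathcal H_nW_2$ have relative condition number $O(n\log n)$ with
respect to the nodes, uniformly in the weights. By Proposition \ref{pr:weights},
the regularized inverse attains this order for suitable weights.

The parametrization matters. Regard $\mathcal H_n$ as a Hankel matrix and perturb
only its last diagonal entry. The relative derivative of
$\det\mathcal H_n/\det\mathcal H_{n-1}$ is then
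$(\mathcal H_n)_{nn}(\mathcal H_n^{-1})_{nn}=\binom{2n-2}{n-1}^2$. For the Hankel
structure, the best constant in Theorem \ref{th:comp} is therefore exponentially
large.
\end{example}

\section{Concluding Remarks}\label{sec:end}

For real matrices, ratios of adjacent minors determine exactly how large a
perturbation is as a multiplicative one, in the worst case over diagonal
scalings. The same number is the best constant in the componentwise bound of
Theorem \ref{th:comp}. For real Cauchy and positive Vandermonde matrices with
distinct nodes it is comparable to an explicit sum over the nodes. This explains
why, in standard form, their regularized inverses stay well conditioned as
$\lambda\to0$.

Two questions are left open. We do not know whether the logarithm in
Theorem \ref{th:allnodes} is needed. Also, the normwise lower bound of
Proposition \ref{pr:weights} uses weights, so it does not decide whether the
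unweighted Hilbert matrix attains the order $n\log n$.

\end{document}
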